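# Grokking Across the Interpolation Edge: A Sharp Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

We study grokking in the bilinear model of Gning and Dohmatob, in which a core feature of strength $\varepsilon$ competes with $d$ Gaussian nuisance features on $n$ samples. At the interpolation edge $d/n\to1$, their theorem requires $n-d\to\infty$ and $\varepsilon\ll\rho^2$, where $\rho=1-d/n$. We remove both conditions and allow $d\ge n$. For every relative scaling of signal, dimension and vanishing weight decay, away from exact threshold equalities, we decide whether a test accuracy target is reached and give an asymptotic equivalent for the plateau length. The known formula holds as long as $\varepsilon\ll\rho$. A spectral transition occurs at $\rho=4\varepsilon$, and a critical window opens at $|\rho|\asymp\varepsilon^2$. In this window the core is learned in time $\varepsilon^{-2}$, but generalization takes time $\varepsilon^{-4}$. Grokking persists into the over-parameterized side up to an explicit threshold, and on part of that side it requires weight decay.

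## 1 Introduction

A model groks when it fits its training set long before it generalizes (Power et al., 2022). In solvable models the delay grows as the dimension approaches the sample size (Levi et al., 2024). This is also where the spectral gap of the data closes, so that the usual division into fast and slow variables fails.

Gning and Dohmatob (2026), henceforth GD, introduced a model in which nuisance fitting, core learning and generalization can be timed separately. Their main theorem gives the plateau length for $d/n\to\gamma<1$. For $d/n\to1$ it gives
$$T_p\simeq\frac{\log(1/\rho)}{4\varepsilon\rho}\tag{1}$$
under weak regularization, provided that $n-d\to\infty$ and $\rho\gg\sqrt\varepsilon$. We treat the whole edge, including the remaining region $\rho=O(\sqrt\varepsilon)$ and negative $\rho$.

**Contributions.**

- *Dynamics without a slow manifold.* We reduce gradient flow exactly to a scalar equation with memory (Section 3). At $d=n$, its limit is a logistic equation of fractional order $1/2$.
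- *Plateau lengths across the edge.* We find the plateau length, with its leading constant, in every scaling regime (Section 4). This includes bounded $n-d$, where the limit can be random. The accuracy hitting-time result of GD at the edge is a special case.
- *Sharp conditions for attainment.* We determine how much over-parameterization and weight decay are compatible with grokking. In one regime weight decay is necessary. In another it destroys an accuracy that has already been reached (Section 4.4).

## 2 The Setup

### 2.1 Data and Bilinear Model

The setting is that of GD. A label $y$ is uniform on $\{\pm1\}$. The input is $(\varepsilon y,z)$, with $z\sim\mathcal N(0,I_d)$ independent of $y$. The model has parameters $u,v\in\mathbb R$ and $w\in\mathbb R^d$, and predicts
$$\theta y+z^\top w,\qquad \theta:=\varepsilon uv.$$
We collect $n$ independent samples in $Y\in\{\pm1\}^n$ and $Z\in\mathbb R^{n\times d}$.

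### 2.2 Objective and Progress Metrics

The parameters follow gradient flow on
$$R=\frac1{2n}\|Zw-(1-\theta)Y\|^2+\frac\lambda2(u^2+v^2+\|w\|^2).$$
As in GD, $u(0)=v(0)$, the value $\theta(0)=\theta_0\in(0,1)$ is fixed, and $w_0=w(0)$ is uniform on the sphere of fixed radius $\sigma>0$, independently of the data.

The test accuracy is $\Phi(\theta/\|w\|)$, where $\Phi$ is the standard normal distribution function. For a target $p\in(1/2,1)$, put
$$z_p=\Phi^{-1}(p),\qquad T_p=\inf\{t\ge0:\theta(t)\ge z_p\|w(t)\|\},\qquad L=\log(1/\theta_0).$$

## 3 Overview of the Gradient Flow Dynamics

### 3.1 Equations of Motion with Memory

Define
$$a=Z^\top Y/n,\qquad B=Z^\top Z/n,\qquad S=B-aa^\top,\qquad h=1-\theta-a^\top w.$$
The flow keeps $u=v$ and $\theta>0$, and it reads
$$\dot\theta=2\theta(\varepsilon h-\lambda),\qquad \dot w=(1-\theta)a-(B+\lambda)w=ha-(S+\lambda)w.\tag{2}$$

The last form is useful because $a$ and $S$ are independent. Indeed, rotating $Y/\sqrt n$ to a coordinate vector shows that $a\sim\mathcal N(0,I_d/n)$ and that $nS$ is an independent Wishart matrix with $n-1$ degrees of freedom.

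Let $s_1\le\dots\le s_d$ be the eigenvalues of $S$. Its spectral measure at $a$ is
$$\nu_n=\frac1n\sum_j\xi_j^2\delta_{s_j},$$
where the $\xi_j$ are independent standard Gaussians, independent of $S$. Set
$$m(\eta)=a^\top(S+\eta)^{-1}a,\qquad k(t)=a^\top e^{-(S+\lambda)t}a,\qquad f(t)=a^\top e^{-(S+\lambda)t}w_0.$$
Write $*$ for convolution on $[0,t]$, and let $\mathcal D\varphi=\dot\varphi+k*\dot\varphi$.

**Proposition 1 (Exact reduction).** *The function $\psi=\log(1/\theta)$ satisfies*
$$\mathcal D\psi=2\lambda(1+k*1)-2\varepsilon(1-\theta-f).\tag{3}$$
*The nuisance weights are*
$$w(t)=e^{-(S+\lambda)t}w_0+\varepsilon^{-1}(\Psi_t+\mathcal R_t)(S)\,a,\tag{4}$$
*where*
$$\Psi_t(x)=\frac L2e^{-(x+\lambda)t}+\lambda\int_0^te^{-(x+\lambda)s}ds,$$
$$2\mathcal R_t(x)=-\psi(t)+(x+\lambda)\int_0^te^{-(x+\lambda)(t-s)}\psi(s)\,ds.$$

*Proof.* By (2), $2\varepsilon h=2\lambda-\dot\psi$ and
$$w(t)=e^{-(S+\lambda)t}w_0+\int_0^te^{-(S+\lambda)(t-s)}a\,h(s)\,ds.$$
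Taking the inner product with $a$ gives $1-\theta-f=h+k*h$, which is (3). Integrating by parts gives (4). ∎

We also use the reference point
$$\theta_*=1-\frac\lambda\varepsilon(1+m(\lambda)),\qquad w_*=\frac\lambda\varepsilon(S+\lambda)^{-1}a,\tag{5}$$
with $(\theta_*,w_*)=(1,0)$ when $\lambda=0$. It is a stationary point of (2).

### 3.2 Qualitative Insights: The Core as an Impulse

This subsection is heuristic and is not used in the proofs. Take $d=n$ and $\lambda=0$. Near zero, $\nu_n$ has approximate density $1/(\pi\sqrt x)$, so $k(t)\approx(\pi t)^{-1/2}$. Thus $\mathcal D$ acts at long times as a derivative of order $1/2$, and (3) says that the core is learned in time $\varepsilon^{-2}$.

After that, $\psi\approx0$ on most of $[0,t]$, and (4) gives
$$w(t)\approx\frac L{2\varepsilon}e^{-St}a,\qquad \|w(t)\|^2\approx\frac{L^2}{4\varepsilon^2\sqrt{2\pi t}}.$$
So learning the core delivers an impulse of size $L/(2\varepsilon)$ to the nuisance weights. Generalization waits until this impulse has dissipated, which takes time $\varepsilon^{-4}$.

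## 4 Main Results

### 4.1 Preliminaries

**Scaling limit.** Our only standing assumption is
$$\boxed{\,n\to\infty,\qquad d/n\to1,\qquad 0<\varepsilon\to0,\qquad 0\le\lambda\to0.\,}\tag{6}$$
Put
$$\kappa=n-d,\qquad \rho=\frac\kappa n,\qquad \alpha_n=\frac{\kappa-1/2}{n\varepsilon^2}.$$
The shift by $1/2$ matters only for bounded $\kappa$. It reflects the fact that $S$ is invertible exactly when $\kappa\ge1$. We write $\simeq$ when a ratio tends to one in probability, and "w.h.p." for "with probability tending to one".

**The target.** Let $\mu(dx)=\frac1{2\pi}\sqrt{(4-x)/x}\,dx$ on $(0,4]$ be the Marchenko–Pastur law. As in GD, we fix $p\in(p_{\rm fast},1)$, where
$$p_{\rm fast}=\sup_{t\ge0}\Phi\Big(\frac{\theta_0}{\sqrt{V_{\rm fast}(t)}}\Big),\qquad V_{\rm fast}(t)=\int\Big[\sigma^2e^{-2xt}+(1-\theta_0)^2\frac{(1-e^{-xt})^2}x\Big]\mu(dx).$$
This is the best test accuracy available in bounded time. Every training accuracy below one is reached in bounded time (Lemma 11), so $T_p$ is asymptotically the plateau length.

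### 4.2 Delayed Generalization

**Theorem 2 (Summary of Theorems 3–5).** *Assume (6), and suppose that $|\kappa|\to\infty$ or $n\varepsilon^2\to\infty$. Then $T_p$ behaves as in Table 1. In the remaining case, where $\kappa$ and $n\varepsilon^2$ are bounded, the same classification by $\alpha_n$ applies, with random constants given by the hard-edge point process.*

| Regime | Condition | Plateau length $T_p$ |
|---|---|---|
| $\rho\ge4\varepsilon$ | $b<1/z_p$ | $\simeq\dfrac{\log(1/\rho)}{4\varepsilon(\rho-2\varepsilon)}$ |
| $\varepsilon^2\ll\rho\le4\varepsilon$ | $b<1/z_p$ | $\simeq\dfrac{2\log(\rho/\varepsilon^2)}{\rho^2}$ |
| $\rho\gg\varepsilon^2$ | $b>1/z_p$ | $\infty$ w.h.p. |
| $\rho/\varepsilon^2\to\alpha\in\mathbb R$, $\lambda=0$ | $\alpha>-4/(z_pL)^2$ | $\simeq\tau_p\,\varepsilon^{-4}$, with $\tau_p$ from (7) |
| $\rho/\varepsilon^2\to\alpha\in\mathbb R$, $\lambda=0$ | $\alpha<-4/(z_pL)^2$ | $\infty$ w.h.p. |
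| $\rho/\varepsilon^2\to\alpha\in\mathbb R$ | $0<\lambda=O(\varepsilon^4)$ | order $\varepsilon^{-4}$, order $\lambda^{-1}$, or $\infty$ (Theorem 4) |
| $\rho/\varepsilon^2\to\alpha\in\mathbb R$ | $\lambda\gg\varepsilon^4$ | $\infty$ w.h.p. |
| $\rho/\varepsilon^2\to-\infty$ | any $\lambda$ | $\infty$ w.h.p. |

**Table 1: Phase diagram at the interpolation edge.** Here $b=\lim\lambda/(\varepsilon\rho^{3/2})\in[0,\infty]$ is the effective weight decay of GD. Their theorem covers the part of rows 1 and 3 where $\rho\gg\sqrt\varepsilon$ and $b<\infty$.

**Sketch of proof.** A maximum principle for $\mathcal D$ shows that the remainder $\mathcal R_t$ in (4) is almost nonnegative at $t=T_p$. This gives a lower bound on $\|w(T_p)\|$ that holds however late the crossing occurs. Upper bounds come from a Lyapunov function and an interpolation inequality that needs no spectral gap. When $\rho\gg\varepsilon^2$, we also compare (3) with its linearization. The constants come from a local limit for $\nu_n$ near zero. Appendix A gives the precise statements and Appendix B the proofs.

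### 4.3 What Sets the Plateau Length?

**Outside the window.** For $\rho\gg\varepsilon^2$, the first two rows are instances of one formula:
$$T_p\simeq\frac1{2g}\log\frac{\rho}{(\rho+\varepsilon)^2}.$$
Here $g$ is the slowest rate of the unregularized flow, linearized at $(\theta,w)=(1,0)$. For $\rho>4\varepsilon$ it is an isolated eigenvalue near $2\varepsilon(\rho-2\varepsilon)$. At $\rho=4\varepsilon$ it merges with the bottom $\rho^2/4$ of the nuisance spectrum. Past that point, a stronger signal improves only the logarithm. Within these two rows, (1) is correct exactly when $\varepsilon/\rho\to0$.

**Inside the window.** For $\lambda=0$ and $n\varepsilon^2\to\infty$, the constant $\tau_p$ is the unique solution of
$$\frac{e^{-\alpha^2\tau/2}}{\sqrt{2\pi\tau}}-\alpha\,\Phi(-\alpha\sqrt\tau)=\frac4{z_p^2L^2}.\tag{7}$$
In particular, at $d=n$,
$$\boxed{\,T_p\simeq\frac{z_p^4\log^4(1/\theta_0)}{32\pi\,\varepsilon^4}.\,}\tag{8}$$
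Every fixed core level in $(\theta_0,1)$ is reached in time of order $\varepsilon^{-2}$ (Proposition 6). The generalization time is therefore of the order of the square of the core-learning time. In the regime of GD, the two differ by a logarithmic factor.

**Finite-size effects.** For $\lambda=0$ and fixed $d-n\ge0$, with any $\varepsilon\to0$,
$$\Pr(T_p<\infty)=\Pr\Big(\chi^2_{d-n+1}<\frac{4n\varepsilon^2}{z_p^2L^2}\Big)+o(1).\tag{9}$$
When $\varepsilon\asymp n^{-1/2}$, whether the model groks depends on the sample even in the limit.

### 4.4 Grokking Can Require Weight Decay

GD showed that weight decay is not needed in their regimes. This changes on the over-parameterized side of the window. Let $n\varepsilon^2\to\infty$ and $\rho/\varepsilon^2\to\alpha<0$. Theorem 4 gives two behaviors, separated by $\theta_0=e^{-2}$.

- Suppose $\theta_0<e^{-2}$ and $4/L^2<z_p^2|\alpha|<1$. With $\lambda=0$, the target is never reached. With any $0<\lambda\ll\varepsilon^4$, it is reached in time of order $1/\lambda$.
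- Suppose $\theta_0>e^{-2}$ and $1<z_p^2|\alpha|<4/L^2$. With $0<\lambda\ll\varepsilon^4$, the target is reached in time of order $\varepsilon^{-4}$. It is then lost in time of order $1/\lambda$, and the accuracy settles at $\Phi(|\alpha|^{-1/2})<p$.

The second case shows that attainment cannot be read off from the stationary point.

## 5 Related Work

**The bilinear model.** The model, the hitting-time formulation, the fast-phase analysis and the threshold $b=1/z_p$ are due to GD, as is the idea of integrating the equation for $\log\theta$. Their argument keeps $w$ close to $(1-\theta)(B+\lambda)^{-1}a$, and this is where $\varepsilon\ll\rho^2$ enters. Their qualitative discussion predicts no generalization for $d>n$. That agrees with the last row of Table 1, but does not extend to the window.

**Solvable models near interpolation.** For a linear teacher–student model, Levi et al. (2024) derive a delay of order $\rho^{-2}\log(1/\rho)$ from the Marchenko–Pastur law at fixed aspect ratio. The factor $\rho^{-2}$ in our second row has the same spectral origin. Nishiyama and Imaizumi (2025) study time scales of diagonal networks by dynamical mean-field theory, and Paquette et al. (2021) reduce stochastic gradient descent on least squares to a Volterra equation. In our setting the aspect ratio and the signal vary jointly with $n$, and the flow must be controlled at all times.

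**Regularization and implicit bias.** Delays of order $1/\lambda$ appear in Boursier et al. (2025) and Xu et al. (2026), and the first case of Section 4.4 is an instance of that mechanism. The dependence of the unregularized limit on initialization is the implicit bias of quadratic parameterizations (Woodworth et al., 2020). Kur et al. (2026) give a static account of grokking along regularization paths.

**Random matrices and equations with memory.** The transition at $\rho=4\varepsilon$ is of the type found by Baik et al. (2005). We use the hard-edge limit of Ramírez and Rider (2009). The location of $s_1$ in Lemma 8 is not new, since Li et al. (2026) obtain even its fluctuations. We include a short proof of the weaker fact that we need. The maximum principle is standard for fractional derivatives (Luchko, 2009). Inequality (18) adapts a bound on relaxation functions of Vergara and Zacher (2015). Lemma 10 combines the Bregman function of mirror descent with the interpolation argument of Nash (1958).

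## 6 Concluding Remarks

The interpolation edge of this model has two intrinsic scales. At $\rho\asymp\varepsilon$ the core dynamics acquires memory, and the nuisance spectrum takes over the slowest rate. At $|\rho|\asymp\varepsilon^2$ the plateau reaches length $\varepsilon^{-4}$, and grokking ends at a sharp threshold on the over-parameterized side.

**Limitations and future directions.** As in GD, exact equality at an attainment threshold is not decided. The proofs use Gaussian features, balanced initialization with fixed $\theta_0$, and continuous time. We report no experiments.

## References

- J. Baik, G. Ben Arous, S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- E. Boursier, S. Pesme, R.-A. Dragomir (2025). A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation.
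- B. M. Gning, E. Dohmatob (2026). Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
- G. Kur, I. Rugina, C. Dominé, M. Mondelli (2026). Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453.
- N. Levi, A. Beck, Y. Bar-Sinai (2024). Grokking in linear estimators: a solvable model that groks without understanding. arXiv:2310.16441.
- Y. Li, B. Valkó, J. Xu (2026). Soft edge limit of the Laguerre beta-ensemble at the lower edge. arXiv:2607.08536.
- Y. Luchko (2009). Maximum principle for the generalized time-fractional diffusion equation. *J. Math. Anal. Appl.* 351.
- J. Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- S. Nishiyama, M. Imaizumi (2025). Precise dynamics of diagonal linear networks. arXiv:2510.01930.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette (2021). SGD in the large. *COLT*.
- A. Power et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
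- J. Ramírez, B. Rider (2009). Diffusion at the random matrix hard edge. *Comm. Math. Phys.* 288. arXiv:0803.2043.
- V. Vergara, R. Zacher (2015). Optimal decay estimates for time-fractional and other non-local subdiffusion equations via energy methods. arXiv:1310.0209.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- M. Xu, G. Vardi, I. Safran (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

---

# Appendix

## A Detailed Theorems on Dynamics and Plateau Length

All statements assume (6) and $p\in(p_{\rm fast},1)$.

### A.1 Limiting Spectral Measures

For $\alpha\in\mathbb R$, let
$$\nu^\alpha(dx)=(-\alpha)_+\delta_0+\frac{\sqrt{(4x-\alpha^2)_+}}{2\pi x}\,dx.$$
Its Stieltjes and Laplace transforms are
$$\int\frac{\nu^\alpha(dx)}{x+s}=\frac2{\alpha+\sqrt{\alpha^2+4s}},\qquad K_\alpha(t):=\int e^{-xt}\nu^\alpha(dx)=\frac{e^{-\alpha^2t/4}}{\sqrt{\pi t}}-\alpha\,\Phi\big(-\alpha\sqrt{t/2}\big).$$

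For fixed $\kappa$ we use Theorem 1 of Ramírez and Rider (2009), in the real case. If $G$ is an $N\times(N+j)$ standard Gaussian matrix with $j\ge0$ fixed, then any fixed number of the smallest eigenvalues of $NGG^\top$ converge jointly in law. The limits are the first terms of a positive, strictly increasing, unbounded random sequence.

Let $(\omega_i)_{i\ge1}$ consist of $(1-\kappa)_+$ zeros followed by this sequence for $j=|\kappa-1|$. Then $(n^2s_i)_i\Rightarrow(\omega_i)_i$. In limit formulas, $(\xi_i)$ are independent standard Gaussians, independent of $(\omega_i)$.

### A.2 Generalization and Plateau Lengths

For $\kappa\ge1$, let $g$ be the unique root in $(0,s_1)$ of
$$g\,(1+m(-g))=2\varepsilon,\tag{10}$$
and put $\Lambda=\rho/(\rho+\varepsilon)^2$ and $b_n=\|w_*\|$.

**Theorem 3 (Before the window).** *Suppose $\alpha_n\to+\infty$. For every $\zeta\in(0,1)$, w.h.p. both of the following implications hold:*
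$$z_pb_n\le1-\zeta\ \Longrightarrow\ \Big|\frac{2gT_p}{\log\Lambda}-1\Big|\le\zeta,\qquad\qquad z_pb_n\ge1+\zeta\ \Longrightarrow\ T_p=\infty.$$

*(A) If $\kappa\to\infty$, then $\lambda/(\varepsilon\rho^{3/2})\to b\in[0,\infty]$ implies $b_n\to b$ in probability, and*
$$g\simeq\begin{cases}2\varepsilon(\rho-2\varepsilon),&\rho\ge4\varepsilon,\\ \rho^2/4,&\rho\le4\varepsilon.\end{cases}$$

*(B) Let $\kappa$ be fixed and $n\varepsilon\to\upsilon\in[0,\infty]$. If $\upsilon=0$, then $ng/(2\varepsilon)\Rightarrow\chi^2_\kappa$. If $\upsilon=\infty$, then $n^2g\Rightarrow\omega_1$. Otherwise $n^2g$ converges in law to the root in $(0,\omega_1)$ of $x\sum_i\xi_i^2/(\omega_i-x)=2\upsilon$.*

The window has two cases, each with its own measure $\nu$.

- **(W1)** $n\varepsilon^2\to\infty$ and $\rho/\varepsilon^2\to\alpha\in\mathbb R$. Then $\nu=\nu^\alpha$.
- **(W2)** $n\varepsilon^2\to\upsilon\in(0,\infty)$ and $\kappa$ is fixed. Then $\nu=\upsilon^{-1}\sum_i\xi_i^2\delta_{\omega_i/\upsilon^2}$.

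In case (W2), we use Skorokhod's theorem to place the samples and $\nu$ on one probability space, so that the convergence in Lemma 7(B) holds almost surely. Each alternative below then applies on the event where its hypothesis holds.

Define $\nu_0=\nu(\{0\})$ and
$$V_l(\tau)=\int\Big(\frac L2e^{-(x+l)\tau}+l\int_0^\tau e^{-(x+l)s}ds\Big)^2\nu(dx).$$

**Theorem 4 (The critical window).** *Assume (W1) or (W2), and $l_n:=\lambda/\varepsilon^4\to l<\infty$. For every $\tau_0>0$,*
$$\sup_{\tau\ge\tau_0}\Big(|\theta(\tau\varepsilon^{-4})-1|+\big|\,\|w(\tau\varepsilon^{-4})\|^2-V_{l_n}(\tau)\big|\Big)\xrightarrow{\ \mathbb P\ }0.\tag{11}$$

*(A) If $\inf V_l<z_p^{-2}$, then $T_p\simeq\tau_p\varepsilon^{-4}$, where $\tau_p$ is the first root of $V_l=z_p^{-2}$.*

*(B) If $\inf V_l>z_p^{-2}$, and at least one of $l>0$, $\lambda\equiv0$, $\nu_0>z_p^{-2}$ holds, then $T_p=\infty$ w.h.p.*

*(C) If $\inf V_l>z_p^{-2}$, $l=0$, $\lambda>0$ and $\nu_0<z_p^{-2}$, then*
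$$T_p\simeq\frac1\lambda\log\frac{(L/2-1)\,z_p\sqrt{\nu_0}}{1-z_p\sqrt{\nu_0}}.$$

**Theorem 5 (Non-attainment).** *Suppose that $\alpha_n\to-\infty$, or that $\alpha_n$ is bounded and $\lambda/\varepsilon^4\to\infty$. Then $T_p=\infty$ w.h.p.*

Every sequence satisfying (6) has a subsequence in one of these three regimes. Indeed, if $\alpha_n$ is bounded then $n\varepsilon^2$ is bounded below, and if $n\varepsilon^2$ is also bounded above then $\kappa$ is bounded.

Under (W1), $V_0(\tau)=\frac{L^2}4K_\alpha(2\tau)$, which gives (7) and (8). In both cases $\inf V_0=L^2\nu_0/4$. Formula (9) follows by passing to subsequences with $n\varepsilon^2\to\upsilon\in[0,\infty]$.

### A.3 Core Dynamics

**Proposition 6 (Fractional logistic limit).** *Suppose $\rho/\varepsilon\to\alpha'\in\mathbb R$, $n\varepsilon\to\infty$ and $\lambda=o(\varepsilon^2)$. Then $\theta(s/\varepsilon^2)$ converges in probability, locally uniformly in $s\ge0$, to the unique continuous solution with values in $(0,1]$ of*
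$$\log\frac{\Theta(s)}{\theta_0}=2\int_0^sK_{-\alpha'}(s-r)\,(1-\Theta(r))\,dr.$$
*If $\alpha'\ge0$, then $\Theta(s)\to1$ as $s\to\infty$.*

For $\alpha'=0$, this says that the Caputo derivative of order $1/2$ of $\log\Theta$ equals $2(1-\Theta)$.

## B Proofs of the Main Results

We write $X\asymp_{\mathbb P}X'$ when $X/X'$ and $X'/X$ are both tight. When we use finitely many tight quantities, we restrict to an event of probability arbitrarily close to one on which they are bounded. Constants $c,C>0$ may depend on that event and on fixed parameters, but not on $n$ or $t$.

### B.1 Spectral Estimates

For $r>0$, let $\nu_n^{[r]}(I)=r^{-1}\nu_n(r^2I)$. Its Stieltjes transform is $s\mapsto r\,m(r^2s)$. Convergence of such measures means weak convergence on $[0,\infty)$ after division by $1+x$, together with convergence of the mass at zero.

**Lemma 7 (Local limit).**

*(A) If $r\to0$, $nr\to\infty$ and $\rho/r\to\alpha\in\mathbb R$, then $\nu_n^{[r]}\to\nu^\alpha$ in probability.*

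*(B) If $\kappa$ is fixed, then $\nu_n^{[1/n]}\to\sum_i\xi_i^2\delta_{\omega_i}$ in law, jointly with the points $n^2s_i$.*

*Proof.* (A) The mass at zero is distributed as $\chi^2_{(1-\kappa)_+}/(nr)$, which tends to $(-\alpha)_+$. By the continuity theorem for Stieltjes transforms, it remains to find the limit of $r\,m(\eta)$ for $\eta=r^2s$ with $s>0$ fixed.

Write $S=\Xi^\top\Xi$, where $\Xi$ is $(n-1)\times d$ with independent $\mathcal N(0,1/n)$ entries. Let $X$ be $\Xi$ or $\Xi^\top$, chosen of size $D_1\times D_2$ with $D_1\ge D_2$. Put
$$G=(X^\top X+\eta)^{-1},\qquad \bar m=\frac{\operatorname{tr}G}n,\qquad N=\eta\operatorname{tr}(XX^\top+\eta)^{-1}=D_1-D_2+n\eta\bar m.$$
Let $N_j$ be the same quantity as $N$ with column $j$ removed. By interlacing, $N\le N_j\le N+1$.

The Schur complement formula gives $1/G_{jj}=\eta+Q_j/n$. Given the other columns, $Q_j$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $(0,1]$ that sum to $N_j$. So its conditional mean is $N_j$ and its conditional variance is at most $2N_j$. Its conditional Laplace transform at $t$ is at most $(1+2t)^{-N_j/2}$. Integrating this against $t\,dt$ bounds the conditional mean of $Q_j^{-2}$ by $C/N_j^2$ when $N_j\ge5$.

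We first show that $N\to\infty$ in probability. For fixed $M$, the average $\bar Q$ of the $Q_j$ satisfies $\mathbb E[\bar Q;N\le M]\le M+1$. By Jensen's inequality,
$$N\ge\eta\operatorname{tr}G\ge \frac{D_2\eta}{\eta+\bar Q/n}.$$
Since $n^2\eta\to\infty$, the right side diverges when $\bar Q$ is bounded. Hence $\Pr(N\le M)\to0$.

Next,
$$\frac{D_2}n-\Big(\eta+\frac Nn\Big)\bar m=\frac1n\sum_j\frac{Q_j-N}{n\eta+Q_j}.$$
By Cauchy–Schwarz, each summand has $L^1$ norm at most $C/\sqrt M$ on $\{N_j\ge M\}\supseteq\{N\ge M\}$. So the right side tends to zero in probability, which means
$$(|\alpha|+o(1)+s\,r\bar m)\,r\bar m\to1.$$
Thus $r\bar m\to(\sqrt{\alpha^2+4s}-|\alpha|)/(2s)$. Adding the contribution of $\ker S$, which tends to $(-\alpha)_+/s$, gives
$$\frac rn\operatorname{tr}(S+\eta)^{-1}\to\frac{\sqrt{\alpha^2+4s}-\alpha}{2s}=\frac2{\alpha+\sqrt{\alpha^2+4s}}.$$
The left side is the conditional mean of $r\,m(\eta)$ given $S$. The conditional variance is at most $2/(nrs)$ times this mean, so it vanishes.

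(B) The first atoms converge jointly, by the hard-edge theorem and the independence of $a$ and $S$. For the tail,
$$\int_{x>M}\frac{\nu_n^{[1/n]}(dx)}{1+x}\le\frac2n\,m(M/n^2).$$
Along any $M=M_n\to\infty$ with $M_n=o(n^2)$, part (A) with $r=\sqrt{M_n}/n$ shows that this is $O_{\mathbb P}(M_n^{-1/2})$. The tails are therefore uniformly negligible. ∎

**Lemma 8 (The gap).** *If $\kappa\ge1$, then for every fixed $\delta>0$,*
$$s_1\asymp_{\mathbb P}\rho^2,\qquad m(0)\asymp_{\mathbb P}\rho^{-1},\qquad \nu_n([0,(1+\delta)s_1])\asymp_{\mathbb P}\rho.\tag{12}$$
*If $\kappa\to\infty$, then $s_1\simeq\rho^2/4$.*

*Proof.* By passing to subsequences, we may assume that $\kappa$ is fixed or tends to infinity. In the first case, (12) follows from Lemma 7(B) and $\omega_1>0$. In the second, $\nu_n^{[\rho]}\to\nu^1$, whose support is $[1/4,\infty)$. All the claims then follow once we show that $s_1\ge(1-o_{\mathbb P}(1))\rho^2/4$.

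Put $q=\kappa-1$, $J=\lfloor\sqrt q\rfloor$ and
$$t_i=q^{-1}\operatorname{tr}\Big[\Big(\frac{q^2}{nd}S^{-1}\Big)^i\Big].$$
The eigenvalues of $nS$ have density proportional to $\prod_{i<j}|x_i-x_j|\prod_ix_i^{(q-1)/2}e^{-x_i/2}$. Let $F=\prod_\ell t_{i_\ell}$ with all $i_\ell\ge1$, and let $j\ge0$ satisfy $j+1+\sum_\ell i_\ell\le J$. Integration by parts against the vector field $(x_i^{-j})_i$ gives the loop equation
$$\Big(1-\frac{j+1}q\Big)\mathbb E[t_{j+1}F]=\mathbb E\Big[\Big(\frac qd\,t_j+\sum_{i=1}^jt_it_{j+1-i}\Big)F\Big]+\frac2{q^2}\sum_\ell i_\ell\,\mathbb E\Big[\frac{t_{j+1+i_\ell}}{t_{i_\ell}}F\Big].$$
All terms are finite and there are no boundary terms, because $J=o(q)$. Note that $qt_0/d=1$.

Fix $\delta>0$ and set $c_i=(1+\delta)^{2i-1}\mathrm{Cat}_{i-1}$, where $\mathrm{Cat}_i\asymp4^i(i+1)^{-3/2}$ are the Catalan numbers. Then $c_1=1+\delta$, and for $1\le i,j\le J$,
$$\sum_{\ell=1}^jc_\ell c_{j+1-\ell}=\frac{c_{j+1}}{1+\delta},\qquad c_j\le c_{j+1},\qquad c_{i+j}\le CJ^{3/2}c_ic_j.$$
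Let $M$ be the maximum of $\mathbb E[\prod t_{i_\ell}]/\prod c_{i_\ell}$ over all products with $\sum i_\ell\le J$, including the empty one. If a nonempty product attained it, the loop equation would give
$$\Big(1-\frac Jq\Big)M\le\Big(\frac1{1+\delta}+\frac qd+\frac{CJ^{5/2}}{q^2}\Big)M,$$
which is false for large $n$. Hence $M=1$ and $\mathbb Et_J\le(4(1+\delta)^2)^J$. By Markov's inequality,
$$\Pr\Big(\frac{q^2}{nds_1}>4(1+\delta)^3\Big)\le q(1+\delta)^{-J}\to0.\qquad∎$$

### B.2 Maximum Principle and Dissipation

Suppose that a $C^1$ function $\varphi$ attains its maximum over $[0,t]$ at $t>0$. Then
$$\mathcal D\varphi(t)=\dot\varphi(t)+k(t)(\varphi(t)-\varphi(0))-\int_0^t\dot k(t-s)(\varphi(t)-\varphi(s))\,ds\ge0,\tag{13}$$
because $k\ge0\ge\dot k$.

**Lemma 9 (Bounds on the core).** *We have $\|f\|_\infty=O_{\mathbb P}(n^{-1/2})$, and for all $t\ge0$,*
$$\min\{\theta_0,\theta_*-\|f\|_\infty\}\le\theta(t)\le1+\|f\|_\infty.$$

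*Proof.* In an eigenbasis of $S$, $f(t)=\sum_je^{-(s_j+\lambda)t}a_jw_{0,j}$. The weights lie in $[0,1]$ and are monotone in $j$. Abel summation gives $\|f\|_\infty\le\max_J|\sum_{j\le J}a_jw_{0,j}|$. Kolmogorov's maximal inequality, given $S$ and $w_0$, proves the first claim.

For the second, apply (13) to $\psi$ and to $-\psi$ at a point of $[0,t]$ where each is maximal. Either that point is $0$, or (3) and $0\le\lambda(1+k*1)\le\varepsilon(1-\theta_*)$ give the stated bound there. ∎

Suppose $\theta_*>0$. Put $\Delta=\theta_*-\theta$, $e=w-w_*$, and
$$\mathcal V=\frac1{2\varepsilon}\int_{\theta_*}^\theta\frac{x-\theta_*}x\,dx+\frac{\|e\|^2}2,\qquad \mathcal Q=(\Delta-a^\top e)^2+e^\top(S+\lambda)e.$$
Since $h-\lambda/\varepsilon=\Delta-a^\top e$, differentiating along (2) gives $\dot{\mathcal V}=-\mathcal Q$.

The objective equals $\frac12(h^2+w^\top(S+\lambda)w)+\lambda\theta/\varepsilon$. This is quadratic in $(\theta,w)$, with critical point (5). Hence $\mathcal Q=2(R-R(\theta_*,w_*))$, and $\mathcal Q$ is also nonincreasing in time. Finally,
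$$\frac{\Delta^2}{4\varepsilon\max(\theta,\theta_*)}\le\mathcal V-\frac{\|e\|^2}2\le\frac{\Delta^2}{4\varepsilon\min(\theta,\theta_*)}.\tag{14}$$

**Lemma 10 (Decay without a gap).** *Suppose $\theta_*\ge\theta_0$ and $\theta_0\le\theta(t)\le2$ for all $t$. Let $\eta\ge0$ be such that $S+\eta$ is invertible, and put*
$$\Gamma=\varepsilon^{-2}(1+m(\eta))+\|(S+\eta)^{-1}\|.$$
*Then, with $C$ depending only on $\theta_0$ and $\sigma$,*
$$\mathcal V(t)\le C\Gamma(\eta+1/t),\qquad \mathcal Q(t)\le2\mathcal V(t/2)/t.$$

*Proof.* The function $\psi$ is bounded. So (4) and (5) give $e=e^{-(S+\lambda)t}w_0+\varepsilon^{-1}\varphi_t(S)a$ with $|\varphi_t|\le C$. Hence $e^\top(S+\eta)^{-1}e\le C\Gamma$. Two applications of Cauchy–Schwarz yield
$$\|e\|^4\le C\Gamma(\mathcal Q+\eta\|e\|^2),\qquad \Delta^2\le(1+m(\eta))(\mathcal Q+\eta\|e\|^2).$$
With (14) and $|\Delta|\le2$, this gives $\mathcal V^2\le C_1\Gamma(\mathcal Q+2\eta\mathcal V)$. Thus $\dot{\mathcal V}\le-\mathcal V^2/(2C_1\Gamma)$ as long as $\mathcal V\ge4C_1\Gamma\eta$. Since $\mathcal V$ is nonincreasing, the first bound follows. The second follows from $\int_{t/2}^t\mathcal Q\le\mathcal V(t/2)$ and the monotonicity of $\mathcal Q$. ∎

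### B.3 A Necessary Condition for Crossing

The fast-phase part of the next proof is the argument of GD. We repeat it because $d>n$ is allowed here.

**Lemma 11.** *Every training accuracy below one is reached in time $O_{\mathbb P}(1)$, while $T_p\to\infty$ in probability. On $\{T_p<\infty\}$,*
$$\theta(T_p)=1+o_{\mathbb P}(1),\qquad \|w(T_p)\|=z_p^{-1}+o_{\mathbb P}(1),\qquad \|e^{-ST_p}w_0\|+\|e^{-BT_p}w_0\|=o_{\mathbb P}(1).$$
*Moreover, for every $\zeta>0$, w.h.p.*
$$T_p<\infty\quad\Longrightarrow\quad\varepsilon^{-2}\int(\Psi_{T_p}-\zeta)_+^2\,d\nu_n\le z_p^{-2}+\zeta.\tag{15}$$

*Proof.* **The fast phase.** We have $h^2\le2R(0)\le O_{\mathbb P}(1)+2\lambda/\varepsilon$. Together with Lemma 9, this gives $\|\dot\theta\|_\infty=o_{\mathbb P}(1)$. Therefore, uniformly on bounded intervals,
$$w(t)=e^{-Bt}w_0+(1-\theta_0)\int_0^te^{-Bs}a\,ds+o_{\mathbb P}(1).$$
Let $\varphi$ be locally bounded and piecewise continuous. Rotational invariance, the Marchenko–Pastur theorem and $\|B\|\to4$ give
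$$a^\top\varphi(B)a\to\int x\varphi\,d\mu,\qquad w_0^\top\varphi(B)w_0\to\sigma^2\int\varphi\,d\mu,\qquad a^\top\varphi(B)w_0\to0.$$
Hence $\|w(t)\|^2\to V_{\rm fast}(t)$. The convergence is locally uniform because the Lipschitz constants are tight. Since $p>p_{\rm fast}$, we get $T_p\to\infty$.

The training error is at most the mean squared residual. At a fixed time, that residual tends to $\int((1-\theta_0)^2+\sigma^2x)e^{-2xt}d\mu$, which vanishes as $t\to\infty$.

The quantities $\|e^{-St}w_0\|^2$ and $\|e^{-Bt}w_0\|^2$ decrease in $t$, and both tend to $\sigma^2\int e^{-2xt}d\mu$ for fixed $t$. So they are $o_{\mathbb P}(1)$ at $t=T_p$.

**The core at the crossing.** Let $P$ project onto the eigenspaces of $B$ with eigenvalues at least $\delta$. Put $v_\delta=(B+\lambda)^{-1}Pa$ and $e_\delta=Pw-(1-\theta)v_\delta$. Then $\dot e_\delta=-(B+\lambda)e_\delta+\dot\theta v_\delta$, which gives
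$$|1-\theta(t)|\le\frac{\|w(t)\|+\sigma}{\|v_\delta\|}+e^{-\delta t}+\frac{\|\dot\theta\|_\infty}\delta.$$
At $t=T_p$ we have $\|w\|=\theta/z_p\le2/z_p$ w.h.p. Also $\|v_\delta\|^2\to\int_\delta^4x^{-1}d\mu$, which diverges as $\delta\downarrow0$. This proves the claims on $\theta(T_p)$ and $\|w(T_p)\|$.

Finally, $\psi\ge-\|f\|_\infty$ at all times by Lemma 9, and $\psi(T_p)=o_{\mathbb P}(1)$. So $\inf_{x\ge0}\mathcal R_{T_p}(x)\ge-o_{\mathbb P}(1)$. Taking norms in (4) gives (15). ∎

We will use (15) together with the elementary bounds
$$\Psi_t(x)\ge\frac L2e^{-(x+\lambda)t}\quad(x\ge0),\qquad\qquad \Psi_t(x)\ge\min\Big\{\frac L2,\frac13\Big\}\quad(0\le x\le2\lambda).\tag{16}$$
For $\lambda>0$, the second holds because $\Psi_t(x)$ is a convex combination of $L/2$ and $\lambda/(x+\lambda)$. For $\lambda=0$, it holds because $\Psi_t(0)=L/2$.

### B.4 Proof of Theorem 3

Here $\kappa\ge1$ and $\rho/\varepsilon^2\to\infty$, so $\Lambda\to\infty$. Fix $\delta>0$, and restrict to an event on which (12) holds with deterministic constants, both for this $\delta$ and for $\delta=1$.

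**Reductions.** If $\lambda>s_1$, then $\nu_n([0,2\lambda])\ge c\rho\gg\varepsilon^2$. So $b_n\to\infty$, and $T_p=\infty$ by (15) and (16). We may therefore assume $\lambda\le s_1$.

For fixed $M$ and $t\le M/s_1$, (16) gives $\Psi_t\ge\frac L2e^{-3M}$ on $[0,2s_1]$. Hence (15) shows that $s_1T_p\to\infty$ in probability.

Let $\hat w=(B+\lambda)^{-1}a=(S+\lambda)^{-1}a/(1+m(\lambda))$. By (12),
$$\|(S+\lambda)^{-1}a\|^2\asymp\rho^{-3},\qquad \|\hat w\|\asymp\rho^{-1/2},\qquad b_n=(1-\theta_*)\|\hat w\|\asymp\frac\lambda{\varepsilon\rho^{3/2}}.$$
By (10), $g\le\min\{s_1,2\varepsilon/m(0)\}$. Moreover, either $g\ge s_1/2$, or $m(-g)\le2m(0)$ and then $g\ge2\varepsilon/(1+2m(0))$. Thus
$$g\asymp\rho\min(\rho,\varepsilon),\qquad \lambda/g\asymp b_n/\sqrt\Lambda.$$

**The linearized equation.** Let
$$A_\lambda=\operatorname{diag}(0,S+\lambda)+\mathbf v\mathbf v^\top,\qquad \mathbf v=(\sqrt{2\varepsilon},-a)\in\mathbb R^{1+d}.$$
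The matrix determinant lemma gives
$$\det(A_0-x)=\det(S-x)\,[\,2\varepsilon-x(1+m(-x))\,].$$
So $g$ is the smallest eigenvalue of $A_0$, and the smallest eigenvalue $g_\lambda$ of $A_\lambda$ lies in $[g,g+\lambda]$.

Let $\Pi$ be the spectral measure of $A_\lambda$ at the first coordinate vector $\mathbf e_1$, and write $e^{-tA_\lambda}\mathbf e_1=(E,\sqrt{2\varepsilon}\,W)$. Then $E(t)=\int e^{-xt}\Pi(dx)$ is positive and decreasing. With $H=E-a^\top W$, we have $\dot E=-2\varepsilon H$ and $\dot W=Ha-(S+\lambda)W$. Hence $E=H+k*H$, and therefore
$$\mathcal DE=-2\varepsilon E,\qquad \int\frac{2\lambda}x\,\Pi(dx)=2\lambda\int_0^\infty E=1-\theta_*.$$
Integrating the first identity gives $\mathcal D(1*E)=1+k*1-2\varepsilon(1*E)$. So $\bar\psi=LE+2\lambda(1*E)$ solves
$$\mathcal D\bar\psi=2\lambda(1+k*1)-2\varepsilon\bar\psi,\qquad \bar\psi(0)=L.$$

**Comparison.** Put
$$F(t)=\int_0^ta^\top e^{-(B+\lambda)s}w_0\,ds=\hat w^\top(I-e^{-(B+\lambda)t})w_0.$$
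Duhamel's formula for $B=S+aa^\top$ gives $\mathcal DF=f$. In an eigenbasis of $B$, the coordinates of $w_0$ have independent symmetric signs given their absolute values. The argument of Lemma 9 then gives $\|F\|_\infty=O_{\mathbb P}(\|\hat w\|/\sqrt n)=O_{\mathbb P}(1)$.

Let $\varphi=\bar\psi-\psi+2\varepsilon F$, so that $\varphi(0)=0$. From (3) and $1-\theta\le\psi$,
$$\mathcal D\varphi\le-2\varepsilon(\varphi-2\varepsilon F).$$
By (13), $\varphi\le2\varepsilon\|F\|_\infty$. Hence $\psi\ge\bar\psi-4\varepsilon\|F\|_\infty$ at all times.

Put $\underline\psi(t)=\min_{s\le t}\bar\psi(s)\ge0$. Then $1-\theta(s)\ge1-e^{-\underline\psi(t)}-C\varepsilon$ for $s\le t$. Solving the equation for $w$ in an eigenbasis of $B\succeq s_1I$ gives
$$\|w(t)\|\ge(1-e^{-s_1t})\big(1-e^{-\underline\psi(t)}-C\varepsilon\big)\|\hat w\|-\|e^{-Bt}w_0\|.$$
We know that $\varepsilon\|\hat w\|\to0$, $\|\hat w\|\to\infty$ and $s_1T_p\to\infty$. Lemma 11 therefore yields
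$$\underline\psi(T_p)\,\|\hat w\|\le z_p^{-1}+o_{\mathbb P}(1)\qquad\text{on }\{T_p<\infty\}.\tag{17}$$

**Unattainable targets.** Suppose $z_pb_n\ge1+\zeta$. Since $\Pi$ is supported in $[g,\infty)$, for all $t$,
$$\bar\psi(t)\ge\int\min\Big\{L,\frac{2\lambda}x\Big\}\Pi(dx)\ge(1-\theta_*)\min\Big\{1,\frac{Lg}{2\lambda}\Big\}.$$
So $\underline\psi(t)\|\hat w\|\ge\min\{b_n,c\sqrt\Lambda\}$ for all $t$. By (17), $T_p=\infty$ w.h.p.

**Attainable targets: lower bound.** From now on, suppose $z_pb_n\le1-\zeta$. Then $\lambda=o(g)$ and $\theta_*\to1$. We claim that
$$E(t)\ge c\,\frac\rho{\rho+\varepsilon}\,e^{-(1+\delta)^3gt}.$$

First suppose $g\le s_1/(1+\delta)$. The eigenvector of $A_\lambda$ for $g_\lambda$ is proportional to $(\sqrt{2\varepsilon}/g_\lambda,\,(S+\lambda-g_\lambda)^{-1}a)$, and $S+\lambda-g_\lambda\succeq\frac\delta{1+\delta}S$. Hence
$$\Pi(\{g_\lambda\})^{-1}\le1+\frac{Cg^2}{\varepsilon\rho^3}\le C,$$
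and the claim follows.

Now suppose $g>s_1/(1+\delta)$. Since $-\dot E\ge0$ and $k$ decreases,
$$2\varepsilon E=-\dot E-k*\dot E\ge k\,(1-E),\qquad\text{so}\qquad E\ge\frac k{2\varepsilon+k}.\tag{18}$$
By (12), $k(t)\ge c\rho\,e^{-((1+\delta)s_1+\lambda)t}\ge c\rho\,e^{-(1+\delta)^3gt}$. The claim follows again.

Since $\underline\psi(t)\ge LE(t)$, the claim and (17) give $\sqrt\Lambda\,e^{-(1+\delta)^3gT_p}\le C$. Therefore
$$2gT_p\ge(1+\delta)^{-3}(\log\Lambda-C).$$

**Attainable targets: upper bound.** By Lemma 9, the hypotheses of Lemma 10 hold w.h.p. With $\eta=0$ we have $\Gamma\le C/(\rho\varepsilon^2)$. Hence
$$\mathcal V(0)\le C/\varepsilon,\qquad \mathcal V(1/g)\le C\min(\rho,\varepsilon)/\varepsilon^2.$$

The quantity $\mathcal Q$ is the quadratic form of $A_\lambda$ at $(\Delta/\sqrt{2\varepsilon},e)$. With (14), this gives
$$\dot{\mathcal V}\le-2g\min(\theta,\theta_*)\,\mathcal V.$$
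Using $\min(\theta,\theta_*)\ge\theta_0$, we first get $|\Delta(t)|\le Ce^{-\theta_0gt}$, so $g\int_0^\infty|\Delta|\le C$. Using $\min(\theta,\theta_*)\ge\theta_*-|\Delta|$, we then get $\mathcal V(t)\le C\mathcal V(s)e^{-2\theta_*g(t-s)}$ for $s\le t$. Thus
$$|\Delta(t)|\le Ce^{-\theta_*gt}\quad(t\ge0),\qquad \|e(t)\|^2\le C\frac\rho{\varepsilon^2}e^{-2\theta_*gt}\quad(t\ge1/g).$$

If $2g>s_1$, then $\rho\le C\varepsilon$, and so $\rho/\varepsilon^2\le C\Lambda$. If $2g\le s_1$, we integrate $\dot e=\Delta a-(B+\lambda)e$ in an eigenbasis of $B$ and obtain the further bound
$$\|e(t)\|\le C(\|e(0)\|+\|\hat w\|)e^{-\theta_*gt}\le C\rho^{-1/2}e^{-\theta_*gt}.$$
Since $\min\{\rho/\varepsilon^2,1/\rho\}\le4\Lambda$, in both cases $\|e(t)\|^2\le C\Lambda e^{-2\theta_*gt}$ for $t\ge1/g$.

At $t=(1+\delta)\log\Lambda/(2g)$ we therefore have $\theta=1+o(1)$ and $\|w\|=b_n+o(1)$. So the target has been reached by that time. As $\delta$ is arbitrary, both implications of the theorem are proved.

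**Evaluation of $b_n$ and $g$.** Let $\kappa\to\infty$. Lemmas 7 and 8 give $\rho^3\|S^{-1}a\|^2\to\int x^{-2}d\nu^1=1$. If $b<\infty$, then $\lambda=o(\rho^2)$, and so $b_n\to b$. The case $b=\infty$ follows because $b_n$ increases with $\lambda$.

The same lemmas give $\rho\,m(0)\to1$ and, for $0<x<1/4$,
$$\rho^{-1}\cdot x\rho^2\big(1+m(-x\rho^2)\big)\to\tfrac12\big(1-\sqrt{1-4x}\big).$$
Pass to a subsequence along which $2\varepsilon/\rho\to\upsilon\in[0,\infty]$, and use the monotonicity of the left side of (10).

- If $\upsilon=0$, then $g=o(s_1)$, and $g\simeq2\varepsilon/m(0)\simeq2\varepsilon\rho$.
- If $0<\upsilon<1/2$, then $g/\rho^2\to\upsilon(1-\upsilon)$.
- If $\upsilon\ge1/2$, then w.h.p. $x\rho^2<g<s_1$ for each $x<1/4$, so $g\simeq\rho^2/4$.

This proves (A).

For fixed $\kappa$, multiply (10) by $n$ and apply Lemma 7(B) in the same way. When $n\varepsilon\to0$, we have $g\simeq2\varepsilon/(1+m(0))$. Here $1/(1+m(0))=1-a^\top B^{-1}a$ is the squared distance of a unit vector from a uniformly random $d$-dimensional subspace of $\mathbb R^n$. Its law is $\mathrm{Beta}(\kappa/2,d/2)$, so $n$ times it converges in law to $\chi^2_\kappa$. This proves (B). ∎

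### B.5 Proof of Theorem 4

Put $\eta=\varepsilon^4$. By Lemma 7, $\nu_n^{[\varepsilon^2]}\to\nu$, so we may assume $m(\eta)\le C\varepsilon^{-2}$. Since $\lambda\le C\eta$, we have $1-\theta_*\le C\varepsilon$. Lemmas 9 and 10 then apply, with $\Gamma\le C/\eta$. Together with (14), they give
$$|\psi(t)|\le C\sqrt\varepsilon\,\big(1+(\eta t)^{-1/2}\big)\quad(t>0),\qquad \mathcal Q(t)\le C\eta\quad(t\ge\tau_0/\eta).\tag{19}$$
This proves the claim on $\theta$ in (11).

**The nuisance weights.** Let $\bar w(t)=\varepsilon^{-1}\Psi_t(S)a$. Let $P$ project onto the eigenspaces of $S$ with eigenvalues at most $M\eta$. All bounds below are uniform in $t\ge\tau_0/\eta$.

For the low modes, note that
$$(x+\lambda)\int_0^te^{-(x+\lambda)(t-s)}(\eta s)^{-1/2}ds\le1+\frac{2(x+\lambda)}\eta.$$
So (19) gives $|\mathcal R_t(x)|\le C_M\sqrt\varepsilon$ for $x\le M\eta$. Also $\nu_n([0,M\eta])\le C_M\varepsilon^2$, and $\|e^{-St}w_0\|=o_{\mathbb P}(1)$ as in Lemma 11. Thus $\|P(w-\bar w)\|=o_{\mathbb P}(1)$ by (4).

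For the high modes, $\|(I-P)(w-w_*)\|^2\le\mathcal Q/(M\eta)\le C/M$. Both $\Psi_t(x)$ and $\lambda/(x+\lambda)$ are at most $C\eta/(x+\eta)$. Hence $\|\bar w\|\le C$ and
$$\|(I-P)\bar w\|^2+\|(I-P)w_*\|^2\le \frac{C\eta\,m(\eta)}{M\varepsilon^{2}}\le \frac CM.$$
Letting $n\to\infty$ and then $M\to\infty$ gives $\sup_{t\ge\tau_0/\eta}\|w-\bar w\|\to0$ in probability.

Now $\|\bar w(\tau/\eta)\|^2$ is the integral that defines $V_{l_n}(\tau)$, with $\nu_n^{[\varepsilon^2]}$ in place of $\nu$. For $\tau\ge\tau_0$, the integrands are bounded by $C(1+x)^{-2}$ and are equicontinuous on each $[\delta,\infty)$. The masses at zero converge, and $\nu((0,\delta])\to0$ as $\delta\downarrow0$. So replacing the measure costs $o_{\mathbb P}(1)$, uniformly in $\tau\ge\tau_0$. This proves (11).

**Excluding earlier crossings.** For small $\tau_0$ and $t\le\tau_0/\eta$, (16) gives $\Psi_t\ge\frac L2e^{-2}$ on $[0,\eta/\tau_0]$. Since $\nu$ has infinite total mass, (15) implies
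$$\lim_{\tau_0\downarrow0}\ \limsup_n\ \Pr(T_p\le\tau_0/\eta)=0.$$

**The shape of $V_l$.** Let $U(x,\tau)>0$ be the function that is squared in the definition of $V_l$, and put $x_0=2l/L-l$. Then $\partial_\tau U=\frac L2(x_0-x)e^{-(x+l)\tau}$, so
$$e^{2l\tau/L}\,V_l'(\tau)=L\int U(x,\tau)\,(x_0-x)\,e^{(x_0-x)\tau}\,\nu(dx).$$
The $\tau$-derivative of the integrand is
$$(x_0-x)^2e^{(x_0-x)\tau}\Big(U+\frac L2e^{-(x+l)\tau}\Big),$$
which is positive for $x\ne x_0$. Also $V_l(0+)=\infty$. So $V_l$ decreases strictly from infinity, and afterwards can only increase. In particular, it crosses any level above its infimum strictly downward at the first root.

**Hitting times.** We have $V_{l_n}\to V_l$ locally uniformly on $(0,\infty)$. With (11) and the last two paragraphs, this proves (A).

If $l>0$ or $\lambda\equiv0$, the convergence is uniform on $[\tau_0,\infty)$. This proves (B) in those two cases.

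Finally, let $l=0$ and $\lambda>0$, so that $\inf V_0=L^2\nu_0/4$. Keeping only the atom at zero gives
$$V_{l_n}(\tau)\ge\nu_0\big(1+(L/2-1)e^{-l_n\tau}\big)^2\ge\nu_0\min\{1,L^2/4\}.$$
This proves the last case of (B). At $\tau=s/l_n$ with $s>0$ fixed, the first inequality is an equality up to $o(1)$, by dominated convergence. Under the hypotheses of (C) we have $L>2$, so the middle expression decreases strictly in $s$. Setting it equal to $z_p^{-2}$ gives (C). ∎

### B.6 Proof of Theorem 5

By (15) and (16), it suffices to show that $\nu_n([0,2\lambda])/\varepsilon^2\to\infty$ in probability.

If $\alpha_n\to-\infty$, then $d\ge n$ and $(d-n+1)/(n\varepsilon^2)\to\infty$. The claim follows because $\nu_n(\{0\})$ is distributed as $\chi^2_{d-n+1}/n$.

If $\alpha_n$ is bounded and $\lambda\gg\varepsilon^4$, then $r=\sqrt\lambda$ satisfies $nr\to\infty$ and $\rho/r\to0$. Lemma 7(A) gives $\nu_n([0,2\lambda])\simeq\sqrt\lambda\,\nu^0([0,2])\gg\varepsilon^2$. ∎

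### B.7 Proof of Proposition 6

Let $M(t)=1-\int_0^ta^\top e^{-(B+\lambda)s}a\,ds$. It is nonincreasing, and it is nonnegative because $aa^\top\preceq B$. By the Sherman–Morrison formula, its Laplace transform at $z$ is $1/[z(1+m(z+\lambda))]$. Hence $M+k*M=1$. Convolving $1-\theta-f=h+k*h$ with $M$ gives
$$\log(\theta/\theta_0)=2\varepsilon\,M*(1-\theta-f)-2\lambda t.$$

Put $M_n(s)=\varepsilon^{-1}M(s/\varepsilon^2)$. By Lemma 7(A) with $r=\varepsilon$, its Laplace transform converges to
$$\frac{\alpha'+\sqrt{\alpha'^2+4z}}{2z},$$
which is the Laplace transform of $K_{-\alpha'}$. By monotonicity, $M_n\to K_{-\alpha'}$ pointwise on $(0,\infty)$. By Scheffé's lemma, the convergence also holds in $L^1(e^{-zs}ds)$, in probability.

For large $z$, the map
$$\varphi\mapsto\log\theta_0+2K_{-\alpha'}*(1-\min\{e^\varphi,2\})$$
is a contraction on continuous functions with the norm $\sup_se^{-zs}|\varphi(s)|$. By the preceding paragraph and Lemma 9, $\log\theta(\cdot/\varepsilon^2)$ is a fixed point up to an error $o_{\mathbb P}(1)$ in this norm. It therefore converges to the unique fixed point $\log\Theta$. Lemma 9 gives $\Theta\le1$, so the truncation is inactive.

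Now let $\alpha'\ge0$. For each $z>0$, the limit of $z\varepsilon\,m(z\varepsilon^2)$ is at most $\sqrt z$. Since $\eta\,m(\eta)$ increases with $\eta$ and $\lambda=o(\varepsilon^2)$, it follows that $\theta_*\to1$. Apply Lemma 10 with $\eta=1/t=\varepsilon^2/s$, and use (14). In the limit this gives $(1-\Theta(s))^2\le Cs^{-1/2}$, so $\Theta(s)\to1$. ∎
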